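# Considerate Multileaving with Fidelity for All Pairs and Optimal Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multileaving compares many rankers through clicks on a single combined list. Oosterhuis and de Rijke introduced Pairwise Preference Multileaving (PPM), which is *considerate*, in that it never displays a document above its best input rank, and has *fidelity*, in that it favors a ranker that Pareto dominates all others. We show that PPM can misorder other Pareto-comparable pairs and can need exponentially many impressions. We then introduce Anchored Multileaving (AM). It is considerate and has fidelity for every pair of rankers, for graded relevance, and for a class of users that includes position-based, cascade and multinomial logit models. For lists of length $K$ over a pool of $L$ documents, AM detects a margin $\varepsilon$ between two rankers with error probability $\delta$ from
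$$O\big(K^2(L+K\log K)\,\varepsilon^{-2}\log(1/\delta)\big)$$
impressions, regardless of how many rankers take part. A matching lower bound holds for all considerate procedures, including adaptive ones.

## 1 Introduction

An online comparison of rankers should give correct outcomes, leave the search experience intact, and finish quickly. Oosterhuis and de Rijke [9] formalized the first two aims for multileaving as fidelity and considerateness. Their main result is that PPM meets both.

That result leaves three gaps. It applies only when one ranker dominates all others, although a comparison reports a preference for every pair. Its click assumptions are phrased in terms of a single rank and document, although users also react to the rest of the list. Finally, it concerns only the sign of an expectation, so it does not bound the traffic that a comparison needs.

We address two research questions:

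- **RQ1** Can a considerate method have fidelity for every pair of rankers, without committing to a particular click model?
- **RQ2** How many impressions does a considerate comparison need?

Our contributions are:

1. A considerate method with fidelity for all pairs, under weaker assumptions on both clicks and dominance (Theorem 1).
2. The optimal worst-case number of impressions, up to an absolute constant, and a proof that our method attains it. For two rankers it is quadratic in $K$, whereas any inference from PPM's lists is exponential (Theorem 2).
3. A proof that the guarantee cannot be extended to dominance in cumulative gain (Proposition 2).

## 2 Related Work

Fidelity originates with Hofmann et al. [4], and optimizing an interleaving under constraints with Radlinski and Craswell [11]. Multileaving was introduced by Schuth et al. [13] and developed in [1, 14]. The closest work to ours is [9]. We reuse its choice sets, its uniform sampling rule, and its idea of reweighting a document pair by the probability that both documents are still available.

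Later guarantees concern narrower settings. LogOpt [10] gives unbiased click-through differences under a position-based model with known bias, and is not required to be considerate. Iizuka et al. [5] analyze the efficiency of interleaving two disjoint rankings. Simionato et al. [15] correct two-ranker interleaving using a known or estimated trust-bias curve, and show that the direct multileaved extension loses fidelity. Cheng et al. [2] optimize comparisons of two unordered assortments under independent demand and logit choice. We know of no earlier all-pairs guarantee or matching sample bounds for considerate multileaving.

Removing position bias by randomly exchanging documents goes back to FairPairs [12]. Our click condition is a weakening of Assumption 3 of TopRank [7], and Lemma 1 uses the same exchange symmetry as its analysis. The averaging in Lemma 4 is in the spirit of optimal design [6]. Our lower bounds use the standard change-of-measure argument [8].

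What we add is a list distribution that preserves exchange symmetry at an optimal statistical cost, together with the instances that show this cost is necessary.

## 3 A Framework for Comparing All Pairs

Fix a query and a list length $K\ge2$. We identify each of the $n$ rankers in $\mathcal R$ with its list $a=(a_1,\dots,a_K)$. The rank of document $d$ in $a$ is $r(d,a)$, which is $\infty$ if $d$ is absent. Write $S_t(a)=\{a_1,\dots,a_t\}$. A method displays a list $m$ of $K$ distinct documents, observes clicks $c\in\{0,1\}^K$, and assigns a score $P_{ab}$ to each ordered pair of rankers. We write $m_{<t}=\{m_1,\dots,m_{t-1}\}$.

### 3.1 Considerateness

Let $\Omega_t=\bigcup_{a\in\mathcal R}S_t(a)$, with $\Omega_0=\emptyset$. The *pool* is $\Omega_K$, and $L=|\Omega_K|\ge K$. As in [9], a method is **considerate** if always $m_t\in\Omega_t$ for all $t$.

After any considerate prefix, the number of choices at rank $t$ is $W_t=|\Omega_t|-t+1$. With $f_t=|\Omega_t|-|\Omega_{t-1}|$ we have
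$$W_1=f_1,\qquad W_{t+1}=W_t-1+f_{t+1}.\tag{1}$$

### 3.2 Fidelity

**Clicks.** Each document has a real relevance grade $g(d)$. A click model is any distribution of $c$ given $m$. Write $p_t(m)=\Pr(c_t=1\mid m)$. For $y\notin S_t(m)$, let $m'$ be $m$ with $m_t$ and $y$ exchanged. If $y$ is not displayed, it simply replaces $m_t$. Put
$$\Delta_t(m,y)=p_t(m)-p_t(m').$$
We call clicks

- *uncorrelated* if $\Delta_t\equiv0$ for all $t$;
- *monotone at depth $k\le K$* if $\Delta_t\equiv0$ for $t>k$, and $\Delta_t(m,y)\ge0$ whenever $t\le k$ and $g(m_t)\ge g(y)$;
- *correlated at depth $k$* if they are monotone and, in addition, $\Delta_t(m,y)>0$ whenever $t\le k$ and $g(m_t)>g(y)$.

The method is told neither the model nor $k$. Clicks at different ranks may be dependent.

Clicks are correlated whenever $p_t(m)$ vanishes for $t>k$ and otherwise depends only on $m_1,\dots,m_{t-1}$ and, strictly increasingly, on $g(m_t)$. This covers the conditions of [9], which we read as saying that $p_t$ depends only on the relevance of $m_t$. It also covers the position-based, cascade, dependent-click, user-browsing and dynamic Bayesian network models [3], provided each of the first $k$ ranks can be examined.

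The logit model $p_t(m)=\theta_tv(m_t)/(1+\sum_u\theta_uv(m_u))$ is correlated too, if $\theta>0$ and $v>0$ is a strictly increasing function of the grade. Indeed, cross-multiplying shows that $\Delta_t(m,y)$ has the sign of $v(m_t)-v(y)$.

**Dominance.** For rankers $a,b$, let
$$A_t=S_t(a)\setminus S_t(b),\qquad B_t=S_t(b)\setminus S_t(a).$$
These sets have equal size. We say that $a$ *weakly dominates* $b$ at depth $k$ if $g(x)\ge g(y)$ for all $t\le k$, $x\in A_t$ and $y\in B_t$. It *dominates* $b$ if, moreover, one of these inequalities is strict.

This generalizes Pareto domination. Suppose grades are binary, and $a$ ranks every relevant document of $S_k(a)\cup S_k(b)$ at least as high as $b$ does, and one such document $d$ higher. Then no $B_t$ with $t\le k$ contains a relevant document, while $d\in A_{r(d,a)}$. So $a$ dominates $b$.

A method has **all-pairs fidelity** if, for every $a,b\in\mathcal R$:

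1. Under uncorrelated clicks, $E[P_{ab}]=0$.
2. Under clicks correlated at depth $k$, if $a$ dominates $b$ at depth $k$, then $E[P_{ab}]>0$.

This implies fidelity in the sense of [9]. A ranker that Pareto dominates all others gives each relevant document that can be seen its best rank, so it satisfies the Pareto condition above against every other ranker.

### 3.3 Sensitivity

Let $\mathcal T_{ab}=\{t: a_t\notin S_t(b)\}$ be the ranks at which $a$ promotes a document relative to $b$. If clicks are monotone and $a$ weakly dominates $b$ at the same depth, define the *margin*
$$\gamma_{ab}=\sum_{t\in\mathcal T_{ab}}\min\{\Delta_t(m,y): m_t=a_t,\ y\in B_t\setminus S_t(m)\}\ \ge0 .$$
For example, suppose that $a$ Pareto dominates $b$ and that relevance raises the click probability by at least $\gamma$ at each of the first $k$ ranks. Then each relevant document that $a$ promotes within those ranks contributes at least $\gamma$.

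Now let queries be drawn i.i.d., each with its own rankings, grades and click model. A *procedure* sees rankings and clicks. It is not told the grades, or which impressions share them. It may choose each list using all earlier observations. After $T$ impressions it declares, for each ordered pair, whether $a$ beats $b$. It is **$(\varepsilon,\delta)$-correct** if, for each pair, it makes this declaration

- with probability at most $\delta$ when clicks are uncorrelated on all queries;
- with probability at least $1-\delta$ when, on all queries, clicks are monotone and $a$ weakly dominates $b$, and the mean margin is at least $\varepsilon$.

## 4 An Assessment of Existing Methods

According to [9], team draft, optimized and sample-scored multileaving lack fidelity, and probabilistic multileaving is not considerate. This leaves PPM.

PPM draws each $m_t$ uniformly from $\Omega_t\setminus m_{<t}$. It infers that a clicked document is preferred to each unclicked document lying above some click or directly below one. Such a pair counts only if neither document was displayed before the first rank at which both are allowed. A ranker receives $+1$ or $-1$ according to whether it agrees, divided by the probability of that condition. The score $P_{ab}$ is the difference between the totals of $a$ and $b$.

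**Proposition 1.** *PPM can prefer a Pareto dominated ranker to the ranker dominating it, even under a position-based model.*

*Proof.* Let $z$ be the only relevant document, and take the three rankers
$$a=(1,2,z,3,4),\qquad b=(2,3,4,z,1),\qquad (z,1,2,3,4).$$
Then $a$ Pareto dominates $b$. Let $z$ be clicked with probability $\eta^{t-1}$ at rank $t$, and let nothing else be clicked.

As $\eta\to0$, only lists with $m_1=z$ contribute. On these, the only inferred preference is for $z$ over $m_2$. It counts, with weight $1$, exactly when $m_2\in\Omega_1\setminus\{z\}=\{1,2\}$. If $m_2=2$, both rankers disagree with it and $P_{ab}=0$. If $m_2=1$, only $a$ disagrees and $P_{ab}=-2$. The prefix $(z,1)$ has probability $1/9$, so $E[P_{ab}]\to-2/9$. ∎

This does not contradict [9], since the third ranker is the overall winner. Table 1 previews the comparison with AM.

| Method | Considerate | Fidelity | Impressions for two rankers, fixed $\varepsilon,\delta$ |
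|---|---|---|---|
| PPM [9] | yes | overall winner only | $\Omega(2^K)$ |
| AM | yes | all pairs | $\Theta(K^2)$, optimal |

*Table 1: Worst-case guarantees.*

## 5 Anchored Multileaving

Uniform sampling makes documents exchangeable, but it uses them up. A document that is needed for a comparison at rank $K$ may survive that long only with exponentially small probability. AM therefore follows one ranker, the *anchor*, and switches to uniform sampling at a random rank.

**The switch.** Let $s$ be the first rank with $|\Omega_s|>3K$, or $s=K+1$ if there is none. The switch rank $\tau$ has distribution
$$\Pr(\tau=u)=\frac{f_u+1}{8K}\qquad(1\le u<s),$$
with the remaining mass on $\tau=s$. Since $\sum_{u<s}(f_u+1)\le 3K+K$, we have $\Pr(\tau=s)\ge1/2$.

**The anchor.** For a distribution $\nu$ on $\mathcal R$, let
$$h_u(x,y)=\nu\{a: x,y\notin S_{u-1}(a)\}.$$
Define
$$w_t(x,y)=\begin{cases}K/h_t(x,y),&t<s,\\ L/h_s(x,y),&t\ge s,\end{cases}\qquad C_{ab}(\nu)=\sum_{t\in\mathcal T_{ab}}\frac1{|B_t|}\sum_{y\in B_t}w_t(a_t,y).$$
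Let $\mathcal N$ be the set of distributions giving every ranker mass at least $1/(2n)$. AM uses a $\nu\in\mathcal N$ that minimizes $\max_{a,b}C_{ab}(\nu)$.

In each term of $C_{ab}$, the denominator is linear in $\nu$ and at least $\nu(a)$. So this is a convex program in $n$ variables with polynomially bounded gradients. Projected subgradient descent solves it within a factor two in polynomial time, which affects only the constants below.

**Algorithm 1: List construction.**

1. Independently draw an anchor from $\nu$ and a switch rank $\tau$.
2. For $t<\tau$, let $m_t$ be the anchor's document at rank $t$.
3. For $t=\tau,\dots,K$, draw $m_t$ uniformly from $\Omega_t\setminus m_{<t}$.

For distinct $x,y\in\Omega_t$, let $\mathcal E_t(x,y)$ be the event that $\tau\le t$ and $x,y\notin m_{<t}$. Put
$$Q_{u,t}(x,y)=\frac1{W_t}\prod_{v=u}^{t-1}\Big(1-\frac{|\{x,y\}\cap\Omega_v|}{W_v}\Big)_+ .$$
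If $x$ and $y$ are both undisplayed before rank $u$ and sampling is uniform from there on, then $Q_{u,t}$ is the probability that both survive to rank $t$ and $x$ is chosen there. Hence
$$\kappa_t(x,y):=\Pr(\mathcal E_t(x,y),\,m_t=x)=\sum_{u\le t}\Pr(\tau=u)\,h_u(x,y)\,Q_{u,t}(x,y).\tag{2}$$
This quantity is symmetric in $x$ and $y$.

**Algorithm 2: Preference inference.** Return $P_{ab}=G_{ab}-G_{ba}$, where
$$G_{ab}=\sum_{t\in\mathcal T_{ab}}\frac1{|B_t|}\sum_{y\in B_t}Z_t(a_t,y),$$
$$Z_t(x,y)=\frac{c_t\,\mathbf 1[\mathcal E_t(x,y)]\,\big(\mathbf 1[m_t=x]-\mathbf 1[m_t=y]\big)}{\kappa_t(x,y)}.$$
Lemma 2 shows that all denominators used here are positive.

**Theorem 1.** *AM is considerate and has all-pairs fidelity. If clicks are monotone and $a$ weakly dominates $b$ at the same depth, then $E[P_{ab}]\ge\gamma_{ab}$. For every click model and every pair,*
$$E[P_{ab}^2]\le V:=384\min\big\{nKL,\ 30K^2(L+4K\ln K)\big\}.$$

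Considerateness is immediate from Algorithm 1. We prove the two fidelity requirements and then the moment bound.

### Requirement 1

**Lemma 1.** *If $\kappa_t(x,y)>0$, then $E[Z_t(x,y)]=E[\Delta_t(m,y)\mid \mathcal E_t(x,y),\,m_t=x]$.*

*Proof.* Condition on the anchor, $\tau$ and the first $t-1$ documents, within the event $\mathcal E_t(x,y)$. Every considerate completion has the same probability $\prod_{v\ge t}W_v^{-1}$. Both $x$ and $y$ belong to $\Omega_v$ for all $v\ge t$. Exchanging them is therefore a probability-preserving bijection from completions with $m_t=x$ to completions with $m_t=y$. Pairing each completion with its image shows that the numerator of $Z_t(x,y)$ has expectation $E\big[\mathbf 1[\mathcal E_t(x,y),m_t=x]\,\Delta_t(m,y)\big]$. Divide by $\kappa_t(x,y)$. ∎

Under uncorrelated clicks, every $Z_t$ thus has mean zero, and so does $P_{ab}$.

### Requirement 2

Since $Z_t(x,y)=-Z_t(y,x)$,
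$$P_{ab}=\sum_{t\in\mathcal T_{ab}}\frac1{|B_t|}\sum_{y\in B_t}Z_t(a_t,y)+\sum_{t\in\mathcal T_{ba}}\frac1{|A_t|}\sum_{x\in A_t}Z_t(x,b_t).\tag{3}$$
Every term has the form $Z_t(x,y)$ with $x\in A_t$ and $y\in B_t$. Under monotone clicks and weak dominance, Lemma 1 shows that every term has nonnegative mean, and that the first sum has mean at least $\gamma_{ab}$.

Now suppose that clicks are correlated and $g(x)>g(y)$ for some $t\le k$, $x\in A_t$ and $y\in B_t$. Let $u=\max\{r(x,a),r(y,b)\}\le t$. Then $x\in A_u$ and $y\in B_u$, and either $x=a_u$ or $y=b_u$. So $Z_u(x,y)$ occurs in (3). Its mean is positive by Lemma 1, which gives $E[P_{ab}]>0$.

### The second moment

**Lemma 2.** *Let $t\in\mathcal T_{ab}$, $x=a_t$ and $y\in B_t$. Omitting the arguments $(x,y)$, we have $\kappa_t>0$ and*
$$\frac{2+8\sum_{u\le t}Q_{u,t}}{\kappa_t}\le96\,w_t .$$

*Proof.* Neither document is in $S_{t-1}(a)$, so $h_1\ge\dots\ge h_t\ge\nu(a)>0$.

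*Case $t<s$.* Define
$$X_t=\sum_{u\le t}(f_u+1)\prod_{v=u}^{t-1}(1-2/W_v)_+ .$$
We claim that $X_t\ge W_t/2$. We have $X_1=W_1+1$. If the claim holds at $t$, then by (1)
$$X_{t+1}=X_t(1-2/W_t)_++f_{t+1}+1\ \ge\ W_t/2+f_{t+1}\ \ge\ W_{t+1}/2 .$$
It follows that $\sigma:=\sum_{u\le t}(f_u+1)Q_{u,t}\ge X_t/W_t\ge1/2$. The numerator in the lemma is therefore at most $12\sigma$. By (2), $\kappa_t\ge h_t\sigma/(8K)$. The ratio is at most $96K/h_t$.

*Case $t\ge s$.* For $s\le v\le t$ we have $2K<W_v\le L$. Thus
$$Q_{s,t}\ge(1-1/K)^{K-1}/L\ge1/(eL).$$
The term $u=s$ of (2) gives $\kappa_t\ge h_s/(2eL)$. Also $\sum_{u\le t}Q_{u,t}\le K/W_t\le1/2$. The ratio is at most $12eL/h_s\le 96L/h_s$. ∎

**Lemma 3.** *For every click model, $E[G_{ab}^2]\le96\,C_{ab}(\nu)$.*

*Proof.* For $t\in\mathcal T_{ab}$, let
$$Y_t=\frac1{|B_t|}\sum_{y\in B_t}\frac{\mathbf 1[\mathcal E_t(a_t,y),\ m_t\in\{a_t,y\}]}{\kappa_t(a_t,y)} .$$
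Then $|G_{ab}|\le\sum_tY_t$ and $E[Y_t]=2$. By Jensen's inequality,
$$E[Y_t^2]\le\frac1{|B_t|}\sum_{y\in B_t}\frac2{\kappa_t(a_t,y)} .$$

Let $u<t$ both lie in $\mathcal T_{ab}$. The variable $Y_u$ is determined by $\tau,m_1,\dots,m_u$, and vanishes unless $\tau\le u$. Given these values with $\tau\le u$, the indicator for $y$ in $Y_t$ has conditional mean at most $2Q_{u+1,t}(a_t,y)$. Therefore
$$E[Y_uY_t]\le\frac4{|B_t|}\sum_{y\in B_t}\frac{Q_{u+1,t}(a_t,y)}{\kappa_t(a_t,y)} .$$
Expand $E[(\sum_tY_t)^2]$, group each cross term with its larger index, and apply Lemma 2. ∎

It remains to show that one anchor distribution serves all pairs, however many rankers there are.

**Lemma 4.** $\displaystyle\min_{\nu\in\mathcal N}\max_{a,b}C_{ab}(\nu)\le\min\big\{nKL,\ 30K^2(L+4K\ln K)\big\}$.

*Proof.* Under the uniform distribution, each $w_t$ occurring in $C_{ab}$ is at most $nL$. This gives the first bound.

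For the second, each $C_{ab}$ is continuous and convex on the compact convex set $\mathcal N$. By the minimax theorem [16],
$$\min_{\nu\in\mathcal N}\max_{a,b}C_{ab}(\nu)=\max_\mu\min_{\nu\in\mathcal N}E_{(a,b)\sim\mu}[C_{ab}(\nu)],$$
where $\mu$ ranges over distributions on ordered pairs. Fix $\mu$, and let $\nu'$ be the distribution of its first coordinate.

Let $\mathcal J$ consist of the subsets of $\Omega_{s-1}$ of size at most two. Since $|\Omega_{s-1}|\le3K$, we have $|\mathcal J|\le6K^2$. For $J\in\mathcal J$, put
$$\rho_a(J)=\min\big(\{s\}\cup\{r(d,a):d\in J\}\big).$$
For $u\le s$, every $S_{u-1}(a)$ lies in $\Omega_{s-1}$. So, with $J=\{x,y\}\cap\Omega_{s-1}$,
$$h_u(x,y)=h_u(J):=\nu\{a:\rho_a(J)\ge u\}.$$

Let $\nu_0$ draw $J\in\mathcal J$ uniformly and return a ranker maximizing $\rho_a(J)$. Choose
$$\nu=\tfrac14\nu'+\tfrac14\nu_0+\tfrac12\,\mathrm{Unif}(\mathcal R)\in\mathcal N .$$
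Let $\eta=1/(6K^2)$. Whenever some ranker has $\rho_a(J)\ge u$,
$$h_u(J)\ge\tfrac14\big(\eta+\nu'\{a:\rho_a(J)\ge u\}\big).\tag{4}$$

*Terms with $t<s$.* Here $J=\{a_t,y\}\in\mathcal J$. As $r(y,a)>t$, we have $\rho_a(J)=t$. For fixed $a$, the set $J$ thus determines both $t$ and $y$, so it occurs at most once. These terms sum to at most $K\sum_J1/h_{\rho_a(J)}(J)$.

For fixed $J$, put $q_u=\nu'\{a:\rho_a(J)\ge u\}$. By (4),
$$E_{a\sim\nu'}\frac1{h_{\rho_a(J)}(J)}\le4\sum_{u\le s}\frac{q_u-q_{u+1}}{\eta+q_u}\le4\int_0^1\frac{dq}{\eta+q}=4\ln(1+6K^2).$$
Since $1+6K^2\le K^5$ for $K\ge2$, these terms contribute at most $120K^3\ln K$ in expectation.

*Terms with $t\ge s$.* Here $J=\{a_t,y\}\cap\Omega_{s-1}$ has $\rho_a(J)=s$. A set of size two again occurs at most once. Each of the at most $3K+1$ smaller sets has total coefficient at most $K$, since all coefficients together sum to $|\mathcal T_{ab}|\le K$. By (4), $E_{a\sim\nu'}\big[\mathbf 1[\rho_a(J)=s]/h_s(J)\big]\le4$, with the ratio read as zero when the indicator vanishes. These terms contribute at most
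$$4L\Big(\binom{3K}2+K(3K+1)\Big)\le30K^2L .\qquad∎$$

Finally, $P_{ab}^2\le2G_{ab}^2+2G_{ba}^2$, so Lemmas 3 and 4 complete the proof of Theorem 1. Taking $\nu$ uniform avoids the optimization and retains everything except the second term in the minimum.

## 6 Hard Comparisons

To answer RQ2, we construct comparisons that are hard for every considerate procedure. Throughout Sections 6 and 7, let $0<\varepsilon\le1/8$, $0<\delta\le1/3$ and $\lambda=\varepsilon^{-2}\ln(1/\delta)$.

### 6.1 User behavior

A *challenge* consists of:

- a ranker $a$ and a document $y$ absent from it;
- the ranker $b$ obtained by inserting $y$ into $a$ at some rank $i$ and dropping the last document;
- a nonempty set $\mathcal T\subseteq\{i,\dots,K\}$;
- a choice between two families of indicators, indexed by $t\in\mathcal T$:
$$I_t(m)=\mathbf 1[m_t=a_t,\ y\notin m_{<t}]\qquad\text{(type X)},$$
$$I_t(m)=\mathbf 1[m_t=y,\ a_t\notin m_{<t}]\qquad\text{(type Y)}.$$

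**Lemma 5.** *Fix $\mathcal R$ and a distribution over challenges whose rankers belong to $\mathcal R$. Suppose that every considerate list $m$ satisfies*
$$E\Big[|\mathcal T|^{-2}\sum_{t\in\mathcal T}I_t(m)\Big]\le\frac1\Lambda ,\tag{5}$$
*where the expectation is over the challenge. Then every considerate $(\varepsilon,\delta)$-correct procedure needs $T\ge\Lambda\lambda/20$. If a procedure draws its lists independently from a fixed distribution, it suffices that (5) hold on average over that distribution.*

*Proof.* All queries have the rankings $\mathcal R$. Under the null distribution $\mathbb P_0$, clicks are independent fair coins and hence uncorrelated.

For a challenge $\theta$, define $\mathbb P_\theta$ as follows. For each query, draw $t\in\mathcal T$ uniformly. Clicks are independent given the list, with probability $1/2$ at all ranks other than $t$. Choose one of two cases with equal probability:

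1. Only $a_t$ is relevant, and $p_t(m)=\frac12+2\varepsilon\,\mathbf 1[m_t=a_t]$.
2. All documents except $a_t$ and $y$ are relevant, and $p_t(m)=\frac12-2\varepsilon\,\chi(m)\,\mathbf 1[m_t\in\{a_t,y\}]$. Here $\chi=\mathbf 1[y\in m_{<t}]$ for type X, and $\chi=\mathbf 1[a_t\notin m_{<t}]$ for type Y.

Both cases are monotone at depth $K$, since $\chi$ depends only on ranks before $t$. Each $B_u$ is empty or equals $\{y\}$, and $y$ is never relevant, so $a$ weakly dominates $b$. The margin is at least $2\varepsilon$ in the first case and nonnegative in the second. Its mean is thus at least $\varepsilon$.

Averaging the two cases gives click probability $\frac12+\varepsilon I_t(m)$ at rank $t$ for type X, and $\frac12-\varepsilon I_t(m)$ for type Y. Given $m$, the likelihood ratio of the clicks with respect to the null is therefore $1+U$, where
$$U=\pm\frac{2\varepsilon}{|\mathcal T|}\sum_{t\in\mathcal T}I_t(m)(2c_t-1).$$
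We have $|U|\le1/4$, so $-\ln(1+U)\le-U+U^2$. The conditional Kullback–Leibler divergence from the null is at most
$$E_0[U^2\mid m]=4\varepsilon^2|\mathcal T|^{-2}\sum_{t\in\mathcal T}I_t(m).$$

Apply the chain rule over the $T$ impressions. It averages these conditional divergences over the lists displayed under $\mathbb P_0$, whose law does not depend on $\theta$. By (5), some challenge has $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le4\varepsilon^2T/\Lambda$.

The event that $a$ is declared to beat $b$ has probability at most $\delta$ under $\mathbb P_0$ and at least $1-\delta$ under $\mathbb P_\theta$. By data processing,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac15\ln\frac1\delta .\qquad∎$$

The bound persists if correctness is demanded only for strictly correlated clicks. Add $\xi g(m_u)$ to every $p_u(m)$ and let $\xi\downarrow0$ with $T$ fixed.

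### 6.2 Ranker selection

Let $K\ge4$, $L>K$ and $M=\lfloor K/2\rfloor$. Documents are positive integers. In each family, $\mathcal R$ consists of the rankers $a,b$ of all its challenges. In the first three families, $y\le M+1$, the ranker $a$ begins with $1,\dots,M+1$ with $y$ deleted, and $b$ inserts $y$ at rank $M+1$.

**Family 1: a large pool.** Let $N=L-M-1$, so that $N\ge K-M$ and $N\ge L/3$. Choose $y$ uniformly from $\{1,\dots,M+1\}$. Complete $a$ with the first $K-M$ entries of an independent, uniformly random cyclic shift of $(M+2,\dots,L)$. Use $\mathcal T=\{M+1,\dots,K\}$ and type X.

Since $\Omega_M\subseteq\{1,\dots,M+1\}$, exactly one possible $y$ is missing from the first $M$ ranks of a considerate list $m$. Also, $a_t=m_t$ with probability at most $1/N$. Thus $E[I_t(m)]\le1/((M+1)N)$, and (5) holds with
$$\Lambda=(K-M)(M+1)N\ge K^2L/12 .$$

**Family 2: few rankers.** Let $2\le n\le K$. Choose $y$ uniformly from $\{1,\dots,\lfloor n/2\rfloor\}$, and complete $a$ with $M+2,\dots,K+1$. If $n$ is odd, duplicate one ranker. Use $\mathcal T=\{M+1,\dots,K\}$ and type Y.

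For a considerate $m$, the sum $\sum_tI_t(m)$ is at most one, and it is nonzero for at most one $y$. So (5) holds with
$$\Lambda=\lfloor n/2\rfloor(K-M)^2\ge nK^2/12 .$$

**Family 3: delays of many lengths.** Let $F=\lfloor K/4\rfloor$ and $H=\sum_{j\le F}1/j$. Choose $j\le F$ with probability $1/(jH)$. Then choose a residue $o$ modulo $j$ and a document $y\le M+1$, uniformly and independently. Use type Y with
$$\mathcal T=\{t: K-F<t\le K,\ t\equiv o \pmod j\},\qquad |\mathcal T|\ge\lfloor F/j\rfloor\ge F/(2j).$$

To build $a$, start from $(1,\dots,K+1)$ with $y$ deleted. For each $t\in\mathcal T$, move the document at rank $t-j+1$ to rank $t$, shifting the intervening documents up by one. The affected blocks of ranks are disjoint and begin after rank $M$. Consequently $a_t=t-j+2$ for $t\in\mathcal T$. The pool has at most $K+1$ documents, and $\Omega_u\subseteq\{1,\dots,u+2\}$ for every $u$.

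A given rank $t>K-F$ lies in $\mathcal T$ with probability $1/j$, given $j$. So the left side of (5) is at most
$$\sum_{j\le F}\frac1{jH}\cdot\frac{4j^2}{F^2}\cdot\frac1j\cdot\frac1{M+1}\sum_{t>K-F}\mathbf 1[m_t\le M+1]\;\mathbf 1[t-j+2\notin m_{<t}].$$
The powers of $j$ cancel. The first $M$ ranks of $m$ omit only two of the documents $1,\dots,M+2$, so at most two ranks $t>K-F$ have $m_t\le M+1$. For each such $t$, the set $m_{<t}$ omits only two of $1,\dots,t+1$, so at most two values of $j$ contribute. Hence (5) holds with
$$\Lambda=HF^2(M+1)/16=\Omega(K^3\log K).$$

**Family 4: the lists of PPM.** Take the single challenge $a=(1,\dots,K)$, $b=(y,1,\dots,K-1)$, $\mathcal T=\{K\}$, of type Y. Every $W_t$ equals two, so PPM displays $y$ at rank $K$ with probability $2^{-K}$. On average over its lists, (5) holds with $\Lambda=2^K$. Here $\chi=1$ on all considerate lists, so the click probabilities depend only on rank and relevance.

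## 7 Results and Analysis

We can now answer RQ2.

**Theorem 2.** *Let $K\ge4$ and $L>K$. In the worst case over queries with pools of size at most $L$, the least number of impressions needed by a considerate $(\varepsilon,\delta)$-correct procedure is*

1. *$\Theta\big(K^2(L+K\log K)\lambda\big)$ if the number of rankers is unrestricted;*
2. *$\Theta(nK^2\lambda)$ for $n$ rankers, if $2\le n\le K$ and $L\le2K$.*

*The constants are absolute, and AM attains both bounds. Any $(\varepsilon,\delta)$-correct procedure that displays the lists of PPM needs at least $2^K\lambda/20$ impressions, even for two rankers.*

*Proof.* For the upper bounds, run AM on $\lceil8\ln(1/\delta)\rceil$ groups of $\lceil16V/\varepsilon^2\rceil$ impressions, with $V$ as in Theorem 1. Declare that $a$ beats $b$ if the median of the group means of $P_{ab}$ is at least $\varepsilon/2$.

By Chebyshev's inequality, a group mean differs from $E[P_{ab}]$ by $\varepsilon/2$ or more with probability at most $1/4$. By Hoeffding's inequality, this happens in at least half of the groups with probability at most $\delta$. Theorem 1 gives $E[P_{ab}]=0$ under uncorrelated clicks, and $E[P_{ab}]\ge\varepsilon$ when the mean margin is at least $\varepsilon$. The procedure is therefore correct and uses $O(V\lambda)$ impressions.

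For the lower bounds, apply Lemma 5. The harder of Families 1 and 3 gives the first bound, Family 2 gives the second, and Family 4 gives the claim about PPM. ∎

Replacing $\delta$ by $\delta/n^2$ makes the guarantee simultaneous over all pairs.

The theorem also shows that considerateness has a price. Suppose $L>3K$, and drop the constraint by replacing every $\Omega_t$ with the whole pool. Then $s=1$ and $h_1=1$, so Lemmas 1–3 give second moment $O(KL)$. In the worst case, considerateness thus multiplies the required traffic by a factor of order at least $K$.

Lastly, one might want fidelity whenever one ranker has at least as many relevant documents as another in every prefix. Under our click assumptions, this is impossible.

**Proposition 2.** *No considerate method satisfies both of the following for all binary grades and all correlated clicks:*

1. *$E[P_{ab}]>0$ if $a$ Pareto dominates $b$;*
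2. *$E[P_{ab}]\le0$ if each prefix of $b$ contains at least as many relevant documents as the corresponding prefix of $a$.*

*Proof.* Take $a=(x_1,x_2)$ and $b=(y_1,y_2)$ with four distinct documents. Consider three queries on which clicks are independent given the list.

- $q_0$: only $x_2$ is relevant, and $p_t=\frac12+\frac18\mathbf 1[m_t=x_2]$ for $t=1,2$.
- $q_1$: $x_2$ and $y_1$ are relevant, $p_1=\frac12$, and $p_2=\frac12+\frac14\mathbf 1[m_2\in\{x_2,y_1\}]$.
- $q_2$: $x_2$ and $y_2$ are relevant, $p_1=\frac12$, and $p_2=\frac12-\frac14\mathbf 1[m_1=x_1,\ m_2\notin\{x_2,y_2\}]$.

On $q_0$, clicks are correlated and $a$ Pareto dominates $b$, so $E[P_{ab}\mid q_0]>0$.

The queries $q_1$ and $q_2$ meet the prefix condition. Their click models become correlated when we add $\xi g(m_t)$ to each $p_t$, for small $\xi>0$. The expected score is continuous in the click probabilities, so $E[P_{ab}\mid q_i]\le0$ for $i=1,2$.

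A considerate list has $m_1\in\{x_1,y_1\}$. On such lists, $p_1=\frac12$ for all three queries, and the indicator in $q_2$ equals $\mathbf 1[m_2=y_1]$. The click distribution of $q_0$ is therefore the average of those of $q_1$ and $q_2$. This gives $E[P_{ab}\mid q_0]\le0$, a contradiction. ∎

## 8 Conclusion

Anchored Multileaving strengthens the guarantee of [9] from an overall Pareto winner to every dominating pair. It allows graded relevance and clicks that depend on the whole list, and it needs no estimate of position bias. Its worst-case sample complexity is optimal among considerate procedures.

These results are theoretical, and we have not optimized the constants or run experiments. The lower bounds concern traffic on which relevance cannot be learned separately for each query. Family 1 and Family 3 also use clicks that depend on the preceding documents. Repeated queries or a narrower click model may therefore allow faster comparisons. As with earlier notions of fidelity, no sign is guaranteed when neither ranker weakly dominates the other. Determining the optimal number of impressions for each individual set of rankings remains open.
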